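\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Best Possible Tail Bounds under Two-Sided\\ Bounds on the Moment Generating Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-sided bounds on a moment generating function imply two-sided bounds on tail probabilities. Zhang and Zhou proved such a result up to constants in the exponent. In this paper, we determine the best possible bounds. For general continuous envelopes and every threshold $x$, a single law both minimizes $\bbP(X>x)$ and maximizes $\bbP(X\ge x)$. When the envelopes are constant multiples of $e^{t^2/2}$ on the whole line, the optimal bounds are the two tails of a discrete Gaussian, whose spacing is fixed by a ratio of theta functions. The same bounds hold on a bounded interval, with a relative error that decays exponentially away from its ends. When the envelopes have different variances, we find the smallest tail probability up to a factor $1+o(1)$, and we locate the point beyond which it vanishes. We apply the results to sums of independent variables, to the second-order term in the G\"artner--Ellis lower bound, and to normal approximation.
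\end{abstract}

\section{Introduction}

Lower bounds on tail probabilities are needed whenever one wants to show that a concentration inequality, or a statistical procedure built on it, cannot be improved. Often the only available information is an estimate of the moment generating function $\phi_X(t)=\bbE e^{tX}$. Zhang and Zhou \cite{ZZ} studied variables for which $c_2e^{c_1\alpha t^2}\le\phi_X(t)\le C_2e^{C_1\alpha t^2}$ on an interval. After rescaling $X$ and $M$ and putting $a=c_1/C_1$, their condition is
\begin{equation}\label{eq:H}
c_2\,e^{at^2/2}\le\phi_X(t)\le C_2\,e^{t^2/2},\qquad\forall\,0\le t\le M,
\end{equation}
where $0<a\le1$, $0<c_2\le1\le C_2$ and $0<M\le\infty$. Their main theorem, with the constants that its proof supplies, is the following.

\begin{Proposition}[{\cite[Theorem 1]{ZZ}}]\label{pr:ZZ}
Let $X$ be centered and satisfy \eqref{eq:H}. Assume that $aM^2\ge32(1+\log(1/c_2))$, or that $c_2=1$ and $M$ is bounded below by a positive constant. Then, for a constant $c>0$,
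\[
\bbP(X\ge x)\ge c\exp\left(-16(2-a)x^2/a^2\right),\qquad\forall\,0\le x\le aM/8.
\]
\end{Proposition}

Other reversals of Chernoff's bound are due to Bagdasarov and Ostrovskii \cite{BO} and Theodosopoulos \cite{Th}. Ostrovsky and Sirota \cite{OS} treated general envelopes. For $a=1-r^2$ with small $r$ they obtained the exponent $(1+cr)x^2/2$, and for coinciding envelopes they lose a factor $e^{-cx}$, with unspecified constants $c$. The Tauberian theorems of Davies \cite{Da} and Kasahara \cite{Ka} address the same question for the leading term of $\log\bbP(X>x)$ as $x\to\infty$; see Voss \cite{Vo} for sharp bounds of this kind on small deviations. Exact tail bounds are classical when finitely many moments are prescribed, or are confined to a parallelepiped. These are the Chebyshev--Markov--Stieltjes inequalities \cite{KS,KN,PQ}. To our knowledge, the best bound under \eqref{eq:H} has not been determined, even up to a constant factor in the probability.

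In this paper we solve this extremal problem. Write $K=C_2/c_2$.
\begin{itemize}
\item In Section \ref{sec:generic}, we characterize the best lower and upper tail bounds for general envelopes. This covers every value of $(a,c_2,C_2,M,x)$ in \eqref{eq:H}.

\item In Section \ref{sec:specific}, we compute these bounds. The principal result concerns $a=1$, where Proposition \ref{pr:ZZ} gives $ce^{-16x^2}$ for $x\le M/8$. We obtain $ce^{-(x+h)^2/2}$ for $x\le M-O(\log M)$, where
\begin{equation}\label{eq:h}
\prod_{n\ge1}\coth^2\left(\frac{(2n-1)\pi^2}{h^2}\right)=K.
\end{equation}
Both the shift $h$ and our asymptotic prefactor are optimal. For $a<1$, we find the best bound up to a factor $1+o(1)$, and the optimal replacement for the range $x\le aM/8$.

\item In Section \ref{sec:app}, we give three applications, each with an optimal constant.
\end{itemize}
The proofs are collected in Section \ref{sec:proofs}.

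\section{Exact Tail Bounds for Generic Envelopes}\label{sec:generic}

For a finite measure $\mu$ on $\R$, let $\phi_\mu(t)=\int e^{ty}\mu(dy)$ and $\rho_\mu(t)=e^{-t^2/2}\phi_\mu(t)$. We write $\delta_y$ for the unit mass at $y$, $\wedge$ and $\vee$ for minimum and maximum, and $y_+=y\vee0$. If $M=\infty$, then $[0,M]$ means $[0,\infty)$. Constants $c,C$ without subscripts may change from line to line.

\begin{Theorem}[Exact bounds: Generic envelopes]\label{th:generic}
Let $L\le U$ be continuous on $[0,M]$, with $L(0)=1$. Suppose the class $\cC$ of probability laws $\mu$ with $L\le\phi_\mu\le U$ on $[0,M]$ is nonempty. For every $x\in\R$ there is $\nu_x\in\cC$ such that every $X$ with law in $\cC$ satisfies
\begin{equation}\label{eq:CMS}
\nu_x(x,\infty)\le\bbP(X>x)\le\bbP(X\ge x)\le\nu_x[x,\infty).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] A law in $\cC$ can serve as $\nu_x$ if and only if it maximizes the mass at $x$ over $\cC$.
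\item[(b)] This is the case for any law in $\cC$ with $n$ atoms, one of them at $x$, whose moment generating function equals $U,L,U,\dots,L,U$ at $2n-1$ increasing points. The point $t=0$ may be counted as a contact with $U$.
\item[(c)] If $M<\infty$ and $L<U$ on $[0,M]$, then $\nu_x$ can be taken to have finite support.
\end{enumerate}
\end{Theorem}

Let $p_*(x)$ be the infimum of $\bbP(X>x)$, and $p^*(x)$ the supremum of $\bbP(X\ge x)$, over all \emph{centered} $X$ satisfying \eqref{eq:H}. The best lower bound on $\bbP(X\ge x)$ is then the left limit $p_*(x-)$.

\begin{Corollary}\label{cor:centered}
Take $L(t)=1\vee c_2e^{at^2/2}$ and $U(t)=C_2e^{t^2/2}$ in Theorem \ref{th:generic}. Then, for all values of the parameters,
\[
p_*(x)=\nu_x(x,\infty),\qquad p^*(x)=\nu_x[x,\infty).
\]
\end{Corollary}

\begin{Remark}
The law $\nu_x$ plays the part of the canonical representation in the theory of Markov and Krein \cite{KS,KN}. The alternation in (b) is of the kind found in Karlin's snake theorem \cite{KS}, and the counting of sign changes in our proof also comes from that theory. Theorem \ref{th:generic} allows a continuum of inequality constraints and unbounded support, and it needs no interior point condition.
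\end{Remark}

\section{Sharp Tail Bounds for Gaussian Envelopes}\label{sec:specific}

\subsection{Equal Variances}

If $a=K=1$, then \eqref{eq:H} forces $X$ to be standard normal. So let $a=1$ and $K>1$. With $q=e^{-2\pi^2/h^2}$, Poisson summation and Jacobi's triple product give
\begin{equation}\label{eq:theta}
\Theta_h(v):=\sum_{n\in\Z}e^{-(v+nh)^2/2}
=\frac{\sqrt{2\pi}}{h}\prod_{n\ge1}(1-q^{2n})\left(1+2q^{2n-1}\cos\frac{2\pi v}{h}+q^{4n-2}\right).
\end{equation}
Thus $\Theta_h$ is largest on $h\Z$ and smallest on $h/2+h\Z$. The ratio of these two values is the product in \eqref{eq:h}. It increases from $1$ to $\infty$ with positive derivative in $h$, so \eqref{eq:h} has a unique root $h=h(K)>0$. For example, $h(2)\approx3.32$. Define
\[
S(x)=\frac{C_2}{\Theta_h(0)}\sum_{n\ge0}e^{-(x+nh)^2/2}.
\]

\begin{Theorem}[Optimal bounds: Equal variances]\label{th:equal}
Let $K=C_2/c_2>1$ and $h=h(K)$.
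\begin{enumerate}
\item[(a)] If $c_2e^{t^2/2}\le\phi_X(t)\le C_2e^{t^2/2}$ for all real $t$, then
\begin{equation}\label{eq:exact}
S(x+h)\le\bbP(X>x)\le\bbP(X\ge x)\le S(x),\qquad\forall\,x\ge0.
\end{equation}
The same holds for finite measures. For every $K>1$ and $x\ge0$, the law on $x+h\Z$ with weights proportional to $e^{-y^2/2}$ satisfies the hypothesis with $C_2=\Theta_h(0)/\Theta_h(x)$ and $c_2=C_2/K$, and it attains both bounds.

\item[(b)] If $X$ satisfies only \eqref{eq:H}, with $a=1$, then
\begin{equation}\label{eq:approx}
(1-\eta)S(x+h)\le\bbP(X>x)\le\bbP(X\ge x)\le(1+\eta)S(x),\qquad\forall\,0\le x\le M.
\end{equation}
Here $\eta=C(1+x)\left(e^{-hx/2}+e^{-h(M-x)/2}\right)$, and $C$ depends only on $K$.

\item[(c)] Fix $c_2<1<C_2$. For every large $x$ there is a symmetric $X$ satisfying the hypothesis of (a) with
\[
\bbP(X>x)=(1+O(1/x))\,S(x+h),\qquad\bbP(X\ge x)=(1+O(1/x))\,S(x).
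\]
\end{enumerate}
\end{Theorem}

By (b) and the monotonicity of the tail, there are $c,C>0$ depending only on $K$ such that
\[
\bbP(X>x)\ge c\,e^{-(x+h)^2/2},\qquad\forall\,0\le x\le M-C\log(2+M),
\]
and this holds for all $x\ge0$ if $M=\infty$. If $c_2<1<C_2$, then (b) and (c) give
\begin{equation}\label{eq:asym}
p_*(x)\sim\frac{C_2}{\Theta_h(0)}\,e^{-(x+h)^2/2},\qquad
p^*(x)\sim\frac{C_2}{\Theta_h(0)}\,e^{-x^2/2}
\end{equation}
as $x\to\infty$ and $M-x-(2/h)\log x\to\infty$.

\begin{Remark}
Since $\Theta_h(0)>1$, the lower envelope also improves Chernoff's upper bound $C_2e^{-x^2/2}$. As $K\downarrow1$, both sides of \eqref{eq:exact} converge to the normal tail. Equispaced points are known to solve other extremal problems for the Gaussian kernel, such as energy minimization \cite{CK} and polarization \cite{FS}. In those problems the competitors are configurations of equal masses with a given density, whereas here they are arbitrary measures.
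\end{Remark}

The main tool is a pair of one-sided approximations to the indicator of a half-line. Their coefficients alternate in sign exactly as the discrete Gaussian alternates between the two envelopes.

\begin{Lemma}[Alternating majorant and minorant]\label{lm:cert}
Let $h>0$, $x\ge0$, $\sigma\in\{0,1\}$ and $t_j=x+jh/2$ for $j\in\Z$. There are real numbers $b_j$ with
\begin{equation}\label{eq:b}
0\le(-1)^{j+\sigma}b_j\le C(1+x)\,e^{-(x+\sigma h)^2/2}\,e^{-h|t_j-x|/2},
\end{equation}
where $C$ depends only on $h$, such that $G(y)=\sum_jb_je^{t_jy-t_j^2/2}$ satisfies
\[
G\ge1_{[x,\infty)}\quad\text{if }\sigma=0,\qquad G\le1_{(x,\infty)}\quad\text{if }\sigma=1.
\]
In both cases equality holds on $x+h\Z$.
\end{Lemma}

\subsection{Unequal Variances}

Now let $a<1$, $r=\sqrt{1-a}$ and $Q=(1+r)/(1-r)$. The case $K=1$ is allowed. For $x>0$ put $t_0=x/(1-r)$. When $t_0<M$, define
\[
u=M\wedge Qx,\quad y=\frac{u^2-at_0^2}{2(u-t_0)},\quad I=uy-\frac{u^2}2,\quad
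m=\frac{y-x}{rx},\quad B=\frac{(m-1)^{m-1}}{(mK)^m}.
\]
Since $y=t_0+\frac{(u-t_0)^2+r^2t_0^2}{2(u-t_0)}\ge Qx$, we have $y\ge u$ and $m\ge2/(1-r)$. If $Qx\le M$, then simply $y=u=Qx$, $I=Q^2x^2/2$ and $m=2/(1-r)$.

\begin{Theorem}[Optimal lower bound: Unequal variances]\label{th:unequal}
Fix $0<a<1$, $c_2$, $C_2$ and $0<\eps<1$.
\begin{enumerate}
\item[(a)] Suppose $t_0<M$ and $t_1:=t_0+\frac1{rx}\log\frac{mK}{m-1}<u$. Then \eqref{eq:H} implies
\[
\bbP(X>x)\ge C_2\,B^{u/(u-t_1)}e^{-I}.
\]
\item[(b)] As $x\to\infty$, uniformly in $M\ge(1+\eps)t_0$,
\[
p_*(x)=(1+o(1))\,C_2\,B^{u/(u-t_0)}e^{-I}.
\]
\item[(c)] If $x$ is large enough and $M\le(1-\eps)t_0$, then $p_*(x)=0$.
\end{enumerate}
Parts (b) and (c) remain true if the infimum is restricted to symmetric laws.
\end{Theorem}

\begin{Remark}[Comparison with earlier work]
For large $M$, a positive lower bound exists up to $x=(1-r+o(1))M$ and no further; Proposition \ref{pr:ZZ} reaches $aM/8$. For $M=\infty$, the logarithmic rate $Q^2/2$ belongs to the Tauberian theory of \cite{Da,Ka}, and we do not claim it as new. Theorem \ref{th:unequal} adds the asymptotics of the probability itself and the dependence on $M$, including the change of regime at $x=M/Q$. The symmetric examples also show that the exponent $(1+cr^2)x^2/2$, proposed in \cite[Section 5]{OS}, is not valid, because $Q^2=1+4r+O(r^2)$.
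\end{Remark}

\begin{Remark}
We do not claim that the explicit formulas are sharp near the ends of their ranges, nor that \eqref{eq:asym} holds when $c_2=1$ or $C_2=1$. In those cases the best bounds are still given, implicitly, by Corollary \ref{cor:centered}.
\end{Remark}

\section{Applications}\label{sec:app}

\subsection{Sums of Independent Random Variables}

The next result gives the best constants, uniformly over the weights, in the Gaussian-type lower bounds of \cite[Theorems 3 and 4]{ZZ}.

\begin{Corollary}\label{cor:sums}
Let $Z_1,\dots,Z_k$ be independent, with $e^{at^2/2}\le\phi_{Z_i}(t)\le e^{t^2/2}$ on $[0,M]$ for some $0<a<1$. Let $w_i\ge0$ and $\sum_iw_i^2=1$. For $0<x\le M/(Q\max_iw_i)$,
\[
\bbP\Big(\sum_iw_iZ_i>x\Big)\ge\Big(1-\frac{C}{x^2}\Big)
\left[\frac1Q\Big(\frac{1+r}2\Big)^{2/(1-r)}\right]^{(1+r)/r}e^{-Q^2x^2/2},
\]
where $C$ depends only on $a$. The constant in front of the exponential cannot be increased.
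\end{Corollary}

\subsection{The Second-Order Term in the G\"artner--Ellis Lower Bound}

The constant $h(K)$ is not tied to Gaussian envelopes. It applies whenever a moment generating function is known up to bounded factors near one point.

\begin{Corollary}\label{cor:GE}
Let $\Lambda$ be $C^2$ near $\tau>0$, with $\Lambda''(\tau)>0$. Suppose that $c_2e^{n\Lambda}\le\phi_{X_n}\le C_2e^{n\Lambda}$ on a fixed neighborhood of $\tau$, with $K=C_2/c_2>1$. Then, as $n\to\infty$,
\[
\log\bbP\big(X_n>n\Lambda'(\tau)\big)\ge-n\big(\tau\Lambda'(\tau)-\Lambda(\tau)\big)-\big(h(K)+o(1)\big)\,\tau\sqrt{n\Lambda''(\tau)}.
\]
For no $K>1$ can $h(K)$ be replaced by a smaller number.
\end{Corollary}

\subsection{Normal Approximation}

Let $\Phi$ be the standard normal distribution function.

\begin{Corollary}\label{cor:Kol}
Among all $X$ with $|\log\phi_X(t)-t^2/2|\le\eps$ for every real $t$, the supremum of $\sup_x|\bbP(X\le x)-\Phi(x)|$ is
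\[
(1+o(1))\,\frac{\sqrt\pi}{2\sqrt{\log(1/\eps)}}\qquad\text{as }\eps\downarrow0.
\]
\end{Corollary}

\section{Proofs of the Main Results}\label{sec:proofs}

We use Descartes' rule for exponential sums \cite[Part V]{PS}. It says that a nonzero sum $\sum_j\lambda_je^{t_jy}$, with finitely many increasing exponents, has no more real zeros, counted with multiplicity, than $(\lambda_j)$ has sign changes.

\subsection{Proof of Theorem \ref{th:generic}}

We begin with a comparison lemma.

\begin{Lemma}\label{lm:comp}
Let $\nu$ be a finite measure with support $y_1<\dots<y_n$, and let $0\le t_1<\dots<t_{2n-1}$. Let $\mu$ be a finite measure with $\phi_\mu(t_j)\le\phi_\nu(t_j)$ for odd $j$ and $\phi_\mu(t_j)\ge\phi_\nu(t_j)$ for even $j$. Then, for every $i$,
\[
\nu(y_i,\infty)\le\mu(y_i,\infty),\qquad\mu[y_i,\infty)\le\nu[y_i,\infty).
\]
\end{Lemma}

\begin{proof}
Put $D(y)=\mu(y,\infty)-\nu(y,\infty)$ and $f=\phi_\mu-\phi_\nu$. Then $f(t)=t\int e^{ty}D(y)\,dy$ for $0<t\le t_{2n-1}$. The function $D$ is nonincreasing on $(-\infty,y_1)$ and on each $[y_i,y_{i+1})$, and it is nonnegative on $[y_n,\infty)$. Hence there are points
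\[
-\infty=z_0\le z_1\le\dots\le z_{2n}<z_{2n+1}=\infty,\qquad z_{2i}=y_i\quad(1\le i\le n),
\]
with $(-1)^jD\ge0$ on $(z_j,z_{j+1})$. If $t_1=0$, then $D(-\infty)=f(0)\le0$, and we take $z_1=-\infty$.

Suppose a conclusion fails. If $D(y_i)<0$, then $i<n$ and $z_{2i+1}=z_{2i}$. If $D(y_i-)>0$, then $z_{2i-1}=z_{2i}$. In both cases $D$ is nonzero on an interval. Delete coinciding real points in pairs, until $k$ distinct real points remain. The weak signs of $D$ alternate on the $k+1$ intervals that they determine. There are two cases.
\begin{itemize}
\item If $z_1>-\infty$, then $k\le2n-2$ and the first sign is $+$. Put $l=1$.
\item If $z_1=-\infty$, then $k\le2n-3$ and the first sign is $-$. Put $l=2$.
\end{itemize}
In either case $t_l>0$ and $l+k\le2n-1$.

Choose a nonzero combination $g$ of $e^{t_ly},\dots,e^{t_{l+k}y}$ that vanishes at the $k$ points. By Descartes' rule these zeros are simple, there are no others, and the coefficients strictly alternate. So we may write $g(y)=\sum_{j=l}^{l+k}(-1)^{j-1}\beta_je^{t_jy}$ with all $\beta_j>0$. Near $-\infty$ the sign of $g$ is $(-1)^{l-1}$, so $gD\ge0$ almost everywhere. This gives the contradiction
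\[
0<\int gD\,dy=\sum_{j=l}^{l+k}(-1)^{j-1}\beta_j\frac{f(t_j)}{t_j}\le0.\qedhere
\]
\end{proof}

\noindent\textbf{Step 1: finitely many constraints.}
Fix $\eps>0$ and a grid $0=\tau_0<\dots<\tau_N<M$ with $N\ge1$. Put $L_j=L(\tau_j)$, $U_0=1$, and $U_j=U(\tau_j)$ for $j\ge1$. The functions $v_j(y)=e^{\tau_jy}/(1+e^{\tau_Ny})$ extend continuously to $[-\infty,\infty]$. Only $v_0$ is nonzero at $-\infty$, and only $v_N$ at $+\infty$.

We maximize $\xi\{x\}$ over finite measures $\xi$ on $[-\infty,\infty]$, subject to
\[
L_j-\eps\le\int v_j\,d\xi\le U_j+\eps,\qquad0\le j\le N.
\]
As $v_0+v_N=1$, the feasible set is weakly compact. The objective is upper semicontinuous, so there is a maximizer $\xi^*$. For $\mu\in\cC$, the measure $(1+e^{\tau_Ny})\mu(dy)$ satisfies all constraints strictly. Adding a small atom to it shows that $\xi^*\{x\}>0$.

Strict feasibility allows us to apply the Lagrange multiplier theorem for convex programs \cite[Section 8.3]{Lu}. It gives real $\lambda_j$ such that $\xi^*$ maximizes $\xi\{x\}-\sum_j\lambda_j\int v_j\,d\xi$ over all finite measures. The $j$th upper constraint is active if $\lambda_j>0$, and the lower one if $\lambda_j<0$. Since finite measures form a cone, $\sum_j\lambda_jv_j\ge1_{\{x\}}$ everywhere, with equality $\xi^*$-almost everywhere.

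Thus $g(y)=\sum_j\lambda_je^{\tau_jy}$ is nonnegative and $g(x)>0$. Let $\nu$ be the restriction of $\xi^*$ to $\R$, divided by $1+e^{\tau_Ny}$. Its support consists of $x$ and, say, $n-1$ zeros of $g$, each of multiplicity at least two. So $(\lambda_j)$ has at least $2n-2$ sign changes. Its first nonzero term is positive because $g\ge0$. We can therefore select $2n-1$ increasing indices at which the signs are $+,-,\dots,+$.

An atom of $\xi^*$ at $-\infty$ forces $\lambda_0=0$, and one at $+\infty$ forces $\lambda_N=0$. Hence $\phi_\nu(\tau_j)=\int v_j\,d\xi^*$ at the selected indices, and these values are alternately $U_j+\eps$ and $L_j-\eps$. By Lemma \ref{lm:comp}, \eqref{eq:CMS} holds with $\nu$ in place of $\nu_x$.

\medskip\noindent\textbf{Step 2: passage to the limit.}
Take nested grids whose union is dense in $[0,M)$, and let $\eps_k\downarrow0$. The resulting measures $\nu^{(k)}$ have mass at most $1+\eps_k$, so a subsequence converges vaguely to a measure $\nu_x$ of mass at most one.

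Let $t>0$ be a grid point. The values of $\phi_{\nu^{(k)}}$ at a larger grid point are eventually bounded, so $\phi_{\nu^{(k)}}(t)\to\phi_{\nu_x}(t)$. Since $t$ is eventually an interior point of the grid, $L(t)\le\phi_{\nu_x}(t)\le U(t)$. By dominated and monotone convergence, these inequalities extend to $[0,M]$. At $t=0$ they show that $\nu_x$ has mass one. So $\nu_x\in\cC$ and the convergence is weak. The portmanteau theorem gives
\[
\nu_x(x,\infty)\le\liminf_k\nu^{(k)}(x,\infty),\qquad\nu_x[x,\infty)\ge\limsup_k\nu^{(k)}[x,\infty),
\]
which proves \eqref{eq:CMS}.

\medskip\noindent\textbf{Step 3: the remaining assertions.}
By \eqref{eq:CMS}, $\bbP(X=x)\le\nu_x\{x\}$, with equality if and only if $X$ attains both bounds. This is (a). Part (b) follows from Lemma \ref{lm:comp}.

For (c), choose $\ell>0$ such that $L(t')<U(t)$ whenever $|t-t'|\le\ell$. In Step 1, let $t'<t<t''$ be consecutive selected points with signs $-,+,-$. The convexity of $\phi_\nu$ gives $U(t)\le L(t')\vee L(t'')$, so $t''-t'>\ell$. Hence $n\le2+M/\ell$. This bound on the size of the support passes to the weak limit. \hfill$\square$

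\subsection{Proof of Corollary \ref{cor:centered}}

By Jensen's inequality, every centered law satisfying \eqref{eq:H} lies in $\cC$; an example is $N(0,a)$. Conversely, laws in $\cC$ satisfy \eqref{eq:H} and have a finite nonnegative mean, which is zero if $C_2=1$. It remains to approximate $\nu_x$ in total variation by centered laws satisfying \eqref{eq:H} when $C_2>1$.

Put $c=1\wedge(C_2-1)$. The combination $(1+c)N(0,a)-cN(0,a/2)$ is a centered probability law. Its moment generating function is $e^{at^2/2}\big(1+c(1-e^{-at^2/4})\big)$, so it lies in $\cC$. Mix $\nu_x$ with an arbitrarily small proportion of this law. We obtain $\mu\in\cC$ such that $\phi_\mu(t)/(c_2e^{at^2/2})$ is bounded away from $1$ on $t\ge t_*$, for each $t_*>0$.

If the mean $b$ of $\mu$ is zero, we are done. Otherwise let $\mu'=(1-\eps)\mu+\eps\delta_{-R}$, where $\eps R=(1-\eps)b$. This law is centered and satisfies the upper bound. For small $\eps$, it satisfies the lower bound on $t\ge t_*:=1\wedge(b/6)$. For $t\le t_*$ and small $\eps$,
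\[
\phi_{\mu'}(t)-1=\int(e^{ty}-1-ty)\,\mu'(dy)\ge\eps(e^{-Rt}-1+Rt)\ge\frac{bt}6(Rt\wedge1)\ge t^2\ge e^{at^2/2}-1.
\]
So $\mu'$ satisfies \eqref{eq:H}. \hfill$\square$

\subsection{Proof of Lemma \ref{lm:cert}}

Bounding an indicator by Hermite interpolation is the method of Markov and Stieltjes. The positivity of the Newton coefficients of a completely monotone function is used in a similar way by Cohn and Kumar \cite{CK}. In this proof, constants depend only on $h$.

Put $p=e^{h^2/2}$, $s=2x/h$ and $w=e^{h(y-x)/2}$. The point $y=x+nh$ corresponds to $w=p^n$. Define
\[
\Pi(w)=\prod_{n\ge1}(1-p^{-n}w)^2,\qquad V(w)=(w-1)^\sigma\,\Pi(1/w),\qquad\psi(w)=\frac{w^{-s}}{V(w)},
\]
and take the nodes
\[
(z_0,z_1,\dots)=\begin{cases}(1,p,p,p^2,p^2,\dots),&\sigma=0,\\(p,p,p^2,p^2,\dots),&\sigma=1.\end{cases}
\]
Expand each factor of $1/V$ in a geometric series. This shows that, on $\operatorname{Re}w>z_0/p$, the function $\psi$ is a series in the powers $w^{-s-l}$, $l\ge0$, with nonnegative coefficients. Consequently $|\psi(w)|\le\psi(\operatorname{Re}w)$ there. Also, every divided difference of $\psi$ of order $k$ at real points of this half-plane has weak sign $(-1)^k$. In particular,
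\[
d_k:=(-1)^k\,\psi[z_0,\dots,z_k]\prod_{i<k}z_i\ge0.
\]

\medskip\noindent\textbf{Step 1: size of the Newton coefficients.}
Let $v=z_0p^{-1/(s+2)}$. Then $z_0/\sqrt p\le v<z_0$, $\psi(v)\le Cz_0^{-s}=Ce^{-\sigma hx}$, and $z_0-v\ge c/(1+x)$. For $k\ge1$, we may move the contour in Cauchy's formula for the divided difference to the line $\operatorname{Re}w=v$. This gives
\[
|\psi[z_0,\dots,z_k]|\le\frac{\psi(v)}{2\pi}\int_\R\frac{d\tau}{(z_0-v)^2+\tau^2}\prod_{i=2}^k\frac1{z_i-v}
=\frac{\psi(v)}{2(z_0-v)}\prod_{i=2}^k\frac1{z_i-v}.
\]
The product $\prod_{i\ge2}(1-z_0/z_i)$ is a positive constant, and $d_0\le\psi(v)$. Therefore
\begin{equation}\label{eq:dk}
0\le d_k\le A/z_k\quad\text{for all }k\ge0,\qquad\text{where }A=C(1+x)e^{-\sigma hx}.
\end{equation}
It follows that the Newton series
\[
N(w)=\sum_{k\ge0}d_k\prod_{i<k}(1-w/z_i)
\]
converges to an entire function, which agrees with $\psi$ at every node.

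\medskip\noindent\textbf{Step 2: the one-sided inequalities.}
Set $G(y)=w^sV(w)N(w)$. If $N_k$ is the sum of the first $k$ terms of $N$, then
\[
\psi(w)-N_k(w)=\psi[z_0,\dots,z_{k-1},w]\prod_{i<k}(w-z_i),\qquad w>z_0/p.
\]
\begin{itemize}
\item If $\sigma=1$ and $k$ is even, the product is a square. Letting $k\to\infty$ gives $N\le\psi$, and hence $G\le1$, for $w>1$.
\item If $\sigma=0$ and $k$ is odd, the product is $w-1$ times a square. This gives $N\ge\psi$, and hence $G\ge1$, for $w\ge1$.
\end{itemize}
In both cases $G=1$ at the nodes. For $0<w\le1$ we have $N(w)\ge0$ and $(-1)^\sigma V(w)\ge0$. Finally, $V$ vanishes at $p^{-n}$ for $n\ge1$, and also at $1$ if $\sigma=1$. This proves the inequalities for $G$ and the equalities on $x+h\Z$.

\medskip\noindent\textbf{Step 3: signs and decay.}
Write $V(w)N(w)=\sum_{j\in\Z}\lambda_jw^j$ for $w\ne0$. Both $N(-\xi)$ and $(-1)^\sigma V(-\xi)=(1+\xi)^\sigma\Pi(-1/\xi)$ are Laurent series in $\xi$ with nonnegative coefficients. Hence $(-1)^{j+\sigma}\lambda_j\ge0$. For $\xi>0$, \eqref{eq:dk} and telescoping give
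\[
N(-\xi)\le\frac A\xi\Big(\prod_{i\ge0}(1+\xi/z_i)-1\Big)\le\frac{CA}{1+\xi}\prod_{i\ge0}(1+\xi/z_i)=\frac{CA\,\Pi(-\xi)}{(1+\xi)^{\sigma}}.
\]
Therefore $|\lambda_j|\,\xi^j\le CA\,\Pi(-\xi)\,\Pi(-1/\xi)$. With $l=|j|/2$, we have $\Pi(-p^{-l})\le C$ and
\[
\Pi(-p^l)\le C\prod_{1\le n\le l}p^{2(l-n)}\le Cp^{l^2-l}.
\]
The choice $\xi=p^{j/2}$ now yields $|\lambda_j|\le CA\,p^{-j^2/4-|j|/2}$. Since
\[
w^{s+j}=e^{t_j(y-x)}=e^{-x^2/2}\,p^{j^2/4}\,e^{t_jy-t_j^2/2},
\]
the function $G$ has the required form, with $b_j=e^{-x^2/2}p^{j^2/4}\lambda_j$. As $p^{-|j|/2}=e^{-h|t_j-x|/2}$, these coefficients satisfy \eqref{eq:b}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:equal}}

\noindent\textbf{Part (a).} Consider the measure
\begin{equation}\label{eq:lattice}
\nu=\frac{C_2}{\Theta_h(0)}\sum_{y\in x+h\Z}e^{-y^2/2}\delta_y,\qquad\text{for which}\quad\rho_\nu(t)=C_2\frac{\Theta_h(x-t)}{\Theta_h(0)}.
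\end{equation}
By \eqref{eq:h} and \eqref{eq:theta}, $c_2\le\rho_\nu\le C_2$. Moreover $\rho_\nu(t_j)$ equals $C_2$ for even $j$ and $c_2$ for odd $j$. The two tails of $\nu$ at $x$ are $S(x+h)$ and $S(x)$. This proves the statement about equality.

Let $\mu$ be any finite measure with $\rho_\mu\le C_2$ on $\R$. By \eqref{eq:b}, the series for $G$ can be integrated term by term against $\mu$ and $\nu$. For $\sigma=1$ we get
\[
\mu(x,\infty)-S(x+h)\ge\sum_jb_j\big(\rho_\mu(t_j)-\rho_\nu(t_j)\big)\ge-\sum_{j\text{ odd}}|b_j|\,\big(c_2-\rho_\mu(t_j)\big)_+.
\]
For $\sigma=0$ we get in the same way $\mu[x,\infty)-S(x)\le\sum_{j\text{ odd}}|b_j|(c_2-\rho_\mu(t_j))_+$. Since $C_2e^{-(x+\sigma h)^2/2}\le\Theta_h(0)S(x+\sigma h)$, it follows that
\begin{equation}\label{eq:robust}
(1-\eta_\mu)S(x+h)\le\mu(x,\infty)\le\mu[x,\infty)\le(1+\eta_\mu)S(x),
\end{equation}
where
\[
\eta_\mu=C(1+x)\sum_je^{-h|t_j-x|/2}\,\frac{(c_2-\rho_\mu(t_j))_+}{C_2}.
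\]
Under the hypothesis of (a), $\eta_\mu=0$.

\medskip\noindent\textbf{Part (b).}
Let $\mu$ be the restriction of the law of $X$ to $[0,M]$. For $y\in[0,M]$, the function $ty-t^2/2$ increases in $t\le0$ and decreases in $t\ge M$. So the bound $\rho_\mu\le C_2$ extends from $[0,M]$ to $\R$. For $t\in[0,M]$, the discarded part is
\[
e^{-t^2/2}\,\bbE e^{tX}1_{\{X\notin[0,M]\}}\le e^{-t^2/2}\big(1+e^{(t-M)M}\phi_X(M)\big)\le e^{-t^2/2}+C_2e^{-(M-t)^2/2},
\]
where terms involving $M$ are omitted if $M=\infty$. Hence, for every real $t$,
\[
(c_2-\rho_\mu(t))_+\le C_2\big(e^{-t_+^2/2}+e^{-(M-t)_+^2/2}\big).
\]
The sum of $e^{hv/2-v_+^2/2}$ over $v$ in any translate of $(h/2)\Z$ is at most a constant depending on $h$. Use $|t_j-x|\ge x-t_j$ for the first term and $|t_j-x|\ge(M-x)-(M-t_j)$ for the second. We obtain
\[
\eta_\mu\le C(1+x)\big(e^{-hx/2}+e^{-h(M-x)/2}\big).
\]
Finally, $\bbP(X>M)\le C_2e^{-M^2/2}\le CS(x)e^{-h(M-x)/2}$ for $0\le x\le M$. Thus \eqref{eq:robust} implies \eqref{eq:approx}.

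\medskip\noindent\textbf{Part (c).}
We pass gradually from $\gamma=N(0,1)$ to a lattice measure. Let $D$ be a constant to be chosen. Let $\nu'$ be the measure \eqref{eq:lattice} for the pair $(c_2+Dx^{-2},\,C_2-Dx^{-2})$. Its spacing is $h'=h+O(x^{-2})$, and $h/2\le h'\le h$ for large $x$. Put
\[
\zeta(y)=1\wedge(2-3y/x)_+,\qquad\Delta=(1-\zeta^2)(\nu'-\gamma).
\]
The signed measure $\Delta$ is carried by $[x/3,\infty)$ and has total variation $O(x^{-2})$. Let $\widetilde\Delta$ be its reflection about zero. Then $\gamma+\Delta+\widetilde\Delta$ is nonnegative and symmetric, with mass $1+O(x^{-2})$. Normalize it to a probability law $\mu$.

We have $|\zeta(y)^2-\zeta(t)^2|\le6\zeta(t)|y-t|/x+9|y-t|^2/x^2$. The integrals of $1+|y-t|^2$ against $e^{ty-t^2/2}(\gamma+\nu')(dy)$ are bounded uniformly in $t$. Put $\kappa=(1-c_2)\wedge(C_2-1)$. For $t\ge0$ and large $x$, it follows that
\[
\Big|\rho_\mu(t)-\big[\zeta(t)^2+(1-\zeta(t)^2)\rho_{\nu'}(t)\big]\Big|\le C\Big(\frac{\zeta(t)}x+\frac1{x^2}\Big)\le\frac\kappa2\zeta(t)^2+\frac{D_0}{x^2},
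\]
where $C$ and $D_0$ depend only on $c_2$ and $C_2$. Choose $D=D_0$. The expression in square brackets lies in $[c_2,C_2]$. Once $Dx^{-2}\le\kappa/2$, its distance from each endpoint is at least
\[
\kappa\zeta(t)^2+(1-\zeta(t)^2)\frac D{x^2}\ge\frac\kappa2\zeta(t)^2+\frac D{x^2}.
\]
So $c_2\le\rho_\mu(t)\le C_2$ for $t\ge0$, and by symmetry for all $t$.

On $[x,\infty)$ we have $\mu=(1+O(x^{-2}))\nu'$. Each of the two tails of $\nu'$ and of $\nu$ equals its first term up to an exponentially small relative error. Since $(x+h')^2-(x+h)^2=O(1/x)$, the claim follows. \hfill$\square$

\subsection{Proof of Theorem \ref{th:unequal}}

By the definitions, $at_0^2/2=t_0x-x^2/2=t_0y-I$ and $at_0-x=rx$. Writing $t=t_0+z/(rx)$, we therefore have
\begin{equation}\label{eq:z}
\frac{at^2}2=tx-\frac{x^2}2+z+\frac{az^2}{2r^2x^2},\qquad ty-I=tx-\frac{x^2}2+mz.
\end{equation}
We also use the following identity, valid for every $K'>0$. The maximum is attained at $e^z=mK'/(m-1)$.
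\begin{equation}\label{eq:B}
\max_z\,(e^z/K'-1)e^{-mz}=\frac{(m-1)^{m-1}}{(mK')^m}.
\end{equation}

\medskip\noindent\textbf{Part (a).}
As in \cite[Lemma 1]{ZZ}, we compare three exponential moments. For $t\ge x$,
\[
\bbE e^{tX}1_{\{X\le x\}}\le e^{(t-x)x}\phi_X(x)\le C_2e^{tx-x^2/2}.
\]
Take $t=t_1$ and subtract this from the lower bound in \eqref{eq:H}. By \eqref{eq:z}, \eqref{eq:B} and H\"older's inequality,
\[
C_2Be^{t_1y-I}\le\bbE e^{t_1X}1_{\{X>x\}}\le\bbP(X>x)^{1-t_1/u}\big(C_2e^{uy-I}\big)^{t_1/u}.
\]
Rearranging proves (a).

\medskip\noindent\textbf{Part (b).}
In the stated range, $u/x$, $y/x$, $(u-t_0)/x$, $I/x^2$ and $m-1$ stay in compact subsets of $(0,\infty)$. Hence $u/(u-t_1)=u/(u-t_0)+O(x^{-2})$, and (a) gives the lower bound.

For the upper bound, fix $\theta\in(0,1)$ and $a'\in(a,1)$. Put
\[
\kappa=(\theta^{-2m}B)^{u/(u-t_0)},\qquad y'=y-\frac{\log\kappa}u,\qquad
J=\begin{cases}(x,u],&u<M,\\(x,\infty),&u=M.\end{cases}
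\]
Remove from $N(0,a')$ its mass on $J\cup(-J)$. Add atoms of mass $\theta C_2e^{-x^2/2}$ at $\pm x$ and atoms of mass $\theta C_2\kappa e^{-I}$ at $\pm y'$. The total mass is $1+o(1)$, and we normalize to get a symmetric law $\mu$. If $u<M$, the Gaussian mass beyond $u$ is $o(e^{-u^2/2})=o(e^{-I})$. So in both cases
\[
\mu(x,\infty)=(1+o(1))\,\theta C_2\kappa e^{-I}.
\]
Since $\theta$ can be arbitrarily close to $1$, it suffices to show that $\mu$ satisfies \eqref{eq:H} for large $x$. Fix $t_*$ so large that $e^{-(1-a')t_*^2/2}<(1-\theta)C_2$ and $e^{(a'-a)t_*^2/2}\ge6$.

\begin{itemize}
\item \emph{Both bounds for $t\le t_*$.} On $[0,t_*]$, $\phi_\mu''$ converges uniformly to the second derivative of $e^{a't^2/2}$. Also $\phi_\mu(0)=1$ and $\phi_\mu'(0)=0$. Thus $\phi_\mu(t)=e^{a't^2/2}+o(1)t^2$, which lies between $e^{at^2/2}$ and $e^{t^2/2}$.

\item \emph{The upper bound for $t_*\le t\le M$.} Either $y=u$, or $t\le M=u\le y$. Therefore
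\[
ty-I-t^2/2=-(t-u)^2/2+(t-u)(y-u)\le-(t-u)^2/2.
\]
It follows that
\[
\rho_\mu(t)\le e^{-(1-a')t_*^2/2}+\theta C_2\left(e^{-(t-x)^2/2}+\kappa^{1-t/u}e^{-(t-u)^2/2}\right)+o(1).
\]
As $\log\kappa$ is bounded and $u-x\to\infty$, the sum in parentheses is at most $1+o(1)$, uniformly in $t$. So $\rho_\mu(t)\le C_2$.

\item \emph{The lower bound from the Gaussian part.} Let $t_*\le t\le x$, or let $u<M$ and $t\ge u/a'$. The tilted law $N(a't,a')$ has mass at least $1/3$ outside $J\cup(-J)$. Before normalization, the Gaussian part thus contributes at least $e^{a't^2/2}/3\ge2e^{at^2/2}$.

\item \emph{The lower bound from the atoms.} It remains to treat $x\le t\le t^+$, where $t^+=u/a'$ if $u<M$, and $t^+=u$ otherwise. Divide the contributions of the atoms at $x$ and $y'$, before normalization, by $c_2e^{at^2/2}$. By \eqref{eq:z}, the quotients are
\[
A_1(t)=\theta Ke^{-z-az^2/(2r^2x^2)},\qquad A_2(t)=A_1(t)\,\kappa^{1-t/u}e^{mz}.
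\]
Choose a constant $Z$ such that, for large $x$, $A_1\ge2$ at $z=-Z$ and $A_2\ge2$ at $z=Z$. For $|z|\le Z$, identity \eqref{eq:B} with $K'=\theta^2K$ gives
\[
A_1+A_2=(1+o(1))\,\theta Ke^{-z}\big(1+\theta^{-2m}Be^{mz}\big)\ge(1+o(1))/\theta.
\]
At the two ends of the interval,
\[
\log A_1(x)=\frac{r^2x^2}2+O(1),\qquad\log A_2(t^+)=\frac{(rt^+)^2-(t^+-u)^2}2+O(1).
\]
Both tend to infinity, because $0\le t^+-u\le(1-a')t^+$ and $1-a'<r$. Since $A_1$ and $A_2$ are log-concave in $t$, we get $A_1\ge2$ on the part of $[x,t^+]$ where $z\le-Z$, and $A_2\ge2$ on the part where $z\ge Z$.
\end{itemize}
This proves (b).

\medskip\noindent\textbf{Part (c).}
Use the same construction with $J=(x,\infty)$ and without the atoms at $\pm y'$. The first three items apply as before, with the terms involving $u$ omitted. If $x\le t\le M\le(1-\eps)t_0$, then $z\le-Z$ for large $x$, so $A_1(t)\ge2$. Thus $\mu$ satisfies \eqref{eq:H}, while $\mu(x,\infty)=0$. \hfill$\square$

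\subsection{Proof of Corollary \ref{cor:sums}}

The sum satisfies \eqref{eq:H} on $[0,M/\max_iw_i]$, with $c_2=C_2=1$. In Theorem \ref{th:unequal}(a) we then have $u=Qx$, $B=Q^{-1}((1+r)/2)^{2/(1-r)}$ and $u/(u-t_1)=(1+r)/r+O(x^{-2})$. This gives the bound for large $x$, and enlarging $C$ makes it trivial for the other $x$. Optimality follows from Theorem \ref{th:unequal}(b) with $k=1$ and $M=\infty$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:GE}}

Put $s_n=\sqrt{n\Lambda''(\tau)}$, $Y_n=(X_n-n\Lambda'(\tau))/s_n$, and $\mu_n(E)=\bbE e^{\tau X_n-n\Lambda(\tau)}1_{\{Y_n\in E\}}$. By Taylor's theorem, for each fixed real $t$,
\[
c_2-o(1)\le\rho_{\mu_n}(t)\le C_2+o(1).
\]
So the measures $\mu_n$ have bounded mass and are tight. By uniform integrability, every weak limit point $\mu$ satisfies $c_2\le\rho_\mu\le C_2$ on $\R$. For $\eps>0$, Theorem \ref{th:equal}(a) gives $\mu(0,h+\eps)\ge S(h)-S(h+\eps)>0$. Hence $\liminf_n\mu_n(0,h+\eps)>0$. The bound now follows from
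\[
\bbP(Y_n>0)\ge e^{-n(\tau\Lambda'(\tau)-\Lambda(\tau))-\tau s_n(h+\eps)}\,\mu_n(0,h+\eps).
\]
For optimality, take $\Lambda(t)=t^2/2$, $C_2=1/c_2=\sqrt K$ and $X_n=\sqrt nX$, where $X$ is given by Theorem \ref{th:equal}(c) at $x=\tau\sqrt n$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:Kol}}

Here $K=e^{2\eps}$. Equation \eqref{eq:h} gives $q\sim\eps/2$, so $h\sim\pi\sqrt{2/\log(1/\eps)}$. By \eqref{eq:theta}, $C_2/\Theta_h(0)=(1+O(\eps))h/\sqrt{2\pi}$. The trapezoidal rule then shows that, uniformly in $x\ge0$,
\[
S(x)=1-\Phi(x)+\frac h2\Phi'(x)+O(h^2),\qquad S(x+h)=1-\Phi(x)-\frac h2\Phi'(x)+O(h^2).
\]
Applying \eqref{eq:exact} to $X$ and $-X$ bounds the distance by $h/(2\sqrt{2\pi})+O(h^2)$, which is the stated quantity.

For the converse, choose $x\in[0,h/2]$ with $\Theta_h(0)/\Theta_h(x)=e^\eps$. The discrete Gaussian on $x+h\Z$ satisfies the hypothesis and has an atom of mass $(1+o(1))h/\sqrt{2\pi}$. Its distance from the continuous function $\Phi$ is at least half of that mass. \hfill$\square$

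\end{document}
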